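# Incremental Record Linkage: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental record linkage repairs a clustering of records after the data change. The main theorem of Gruenheid, Dong and Srivastava says that their algorithm ITERATIVE is optimal if and only if the clustering objective has five properties. This paper gives a short proof based on one observation: under these properties, a suboptimal clustering is already suboptimal on some pairwise adjacent clusters. The printed theorem needs correction. With two details of the algorithm fixed, we prove sufficiency for all objectives and all updates. We prove necessity for objectives without ties, with connectivity understood up to a change of penalties that preserves the optima, and we give an exact characterization that allows ties. Counterexamples show why each correction is needed.

## 1. INTRODUCTION

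Record linkage partitions a similarity graph of records into clusters, one per entity, often by minimizing a penalty. When a few records are inserted, deleted or changed, one would like to recluster only the part of the graph near the update. The algorithm ITERATIVE of Gruenheid, Dong and Srivastava [5] reclusters a small subgraph and expands it whenever new clusters appear. The following example suggests why this can produce a global optimum.

EXAMPLE 1.1. *Suppose the optimal clustering is obtained by repeatedly pairing the two most similar unpaired records. Take a path $a,b,c,d,e$ with weights $.9,.8,.7,.6$, where $a$ has just been inserted. The current clusters are $\{a\},\{b,c\},\{d,e\}$.*

*The error is visible on the adjacent clusters $\{a\}$ and $\{b,c\}$ alone. Reclustering them gives $\{a,b\},\{c\}$. This creates another error, which is visible on the new cluster $\{c\}$ and its neighbor $\{d,e\}$. At each stage, the error lies where the algorithm looks next.* □

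Theorem 3.15 of [5] states that ITERATIVE is optimal exactly when the objective satisfies connectivity, locality, monotonicity, exchangeability and separability. The argument given there, the only one we know of, first analyzes two other algorithms. It then compares ITERATIVE with one of them through a three-way decomposition of the final graph, and it treats the converse by a separate construction for each property. We turn Example 1.1 into a direct proof instead. There are three contributions.

- First, we condense locality, exchangeability and separability into one condition, the *clique property*: optimality can be checked on pairwise adjacent clusters.
- Second, we prove optimality by one loop invariant: every suboptimal clique of clusters lies in a subgraph waiting in the queue. No auxiliary algorithm is involved, and no earlier result is used.
- Third, we show that the statement cannot be proved word for word. Its "if" part fails unless two details of the algorithm are fixed (Section 2.2). Its "only if" part fails for general objectives under any reading of the algorithm. Its application to correlation clustering fails on four nodes.

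Section 2 gives the definitions and the algorithm, and Section 3 contains the proof. Section 4 gives the counterexamples, which the proof does not use. Sections 5 and 6 cover related work and conclusions.

## 2. PROBLEM STATEMENT

We first fix notation, and then recall the properties and the algorithm from [5].

### 2.1 Problem definition

A *graph* has a finite set of nodes and a weight in $[0,1]$ for each pair of nodes. Pairs of positive weight are *edges*. Two disjoint node sets are *adjacent* if an edge joins them. A *clustering* is a partition of the nodes. An *objective* $F$ assigns a penalty to each clustering of each graph, and the clusterings of least penalty are *optimal*. We call $F$ *tie-free* if each graph has exactly one optimal clustering. We say that $F$ has *connected optima* if every cluster of every optimal clustering induces a connected subgraph.

A family of disjoint clusters is *good* if it is an optimal clustering of the subgraph induced by its union, and *bad* otherwise. The empty family is good.

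An *increment* turns a graph $G$ into a graph $H$ by any combination of node insertions, node deletions and weight changes.

DEFINITION 2.1 (OPTIMAL ALGORITHM). *An incremental algorithm is* optimal *if, given any $G$, any optimal clustering $\mathcal L$ of $G$ and any increment, every run returns an optimal clustering of $H$.* □

As in the proofs of [5], a run may choose any optimal clustering of a subgraph that it examines.

### 2.2 Background

**Properties:** The five properties of [5, Definition 3.2] are as follows.

- *Connectivity.* Merging two nonadjacent clusters of any clustering strictly increases the penalty.
- *Locality.* If two good families cover disjoint, nonadjacent node sets, their union is good.
- *Monotonicity.* An optimal clustering stays optimal when a weight inside a cluster rises or a weight between clusters falls.
- *Exchangeability.* Each subfamily of a good family is good. Replacing it by another good family on the same nodes leaves the whole family good.
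- *Separability.* Let $V_1,V_2,V_3$ partition the nodes of $G$, with $V_1$ and $V_3$ nonadjacent. If $G[V_1\cup V_2]$ and $G[V_2\cup V_3]$ each have an optimal clustering in which every cluster lies in a single $V_i$, then so does $G$.

Connectivity implies connected optima, since a disconnected cluster could be split at a profit. Conversely, suppose $F$ has connected optima. For a clustering $\mathcal L$ of an $n$-node graph, put

$$
F^*(\mathcal L)=\begin{cases}0&\text{if $\mathcal L$ is optimal for $F$},\\ n+1-|\mathcal L|&\text{otherwise.}\end{cases}\tag{1}
$$

Then $F^*$ has the same optimal clusterings as $F$. It satisfies connectivity, because merging two nonadjacent clusters of $\mathcal L$ gives a suboptimal clustering, of penalty $n+2-|\mathcal L|$.

**Algorithm:** Call a cluster of $\mathcal L$ *touched* if it loses a node, a weight inside it falls, or a weight between it and another cluster of $\mathcal L$ rises. ITERATIVE maintains a family $\mathcal P$ of disjoint clusters in $H$ and a queue of node sets, called *entries*.

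1. Let $\mathcal P$ consist of the untouched clusters of $\mathcal L$ and a singleton for each inserted node. Let $T$ consist of the surviving nodes of touched clusters, the inserted nodes, and the clusters adjacent to inserted nodes. (This is the *directly connected component* of [5].) Enqueue the connected components of $H[T]$.
2. Dequeue an entry $S$. Replace the clusters of $\mathcal P$ that meet $S$ by an optimal clustering of $H[S]$. Call a cluster *new* if it was not in $\mathcal P$ just before this replacement. Let $S'$ be the union of $S$ and all clusters of $\mathcal P$ adjacent to a new cluster.
3. If $S'\ne S$, remove the entries that overlap or are adjacent to $S'$, and enqueue their union with $S'$.
4. Perform Steps 2–3, which we call a *round*, as long as the queue is nonempty. Return $\mathcal P$.

This description fixes two details that the numbered steps in [5] do not supply.

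- **(A)** A touched cluster counts as new even if reclustering reproduces its node set.
- **(B)** The expanded subgraph $S'$ retains $S$, as the informal description in [5] suggests.

Section 4 shows that the theorem fails if either is dropped.

Entries are always pairwise disjoint. Their union contains every node not covered by $\mathcal P$ and every cluster that it meets, so the output is a clustering of $H$. Every run halts, since each round decreases $\sum_S(n+1-|S|)$, where $S$ ranges over the entries and $H$ has $n$ nodes.

In [5], Step 3 tests whether $S'$ has never been enqueued. Under (B), this is the same as our test. Indeed, suppose $S'$ lay within an entry $E$ at some earlier time. Each entry added to the queue contains the one just dequeued, so $S$ contains an entry $R$ from that time. Then $R\subseteq S\subseteq S'\subseteq E$, and disjointness forces $R=E$, hence $S'=S$.

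## 3. OPTIMALITY OF THE INCREMENTAL SOLUTION

We first reduce three of the five properties to one, and then match that property to the algorithm.

### 3.1 The clique property

DEFINITION 3.1 (CLIQUE PROPERTY). *A* clique *of a family of clusters is a subfamily whose members are pairwise adjacent; a single cluster qualifies. An objective has the* clique property *if, in every graph, a family is good exactly when all its cliques are good.* □

Equivalently, subfamilies of good families are good, and every inclusion-minimal bad family is a clique.

LEMMA 3.2. *An objective has the clique property if it satisfies locality, exchangeability and separability. For tie-free objectives, the converse also holds.* □

PROOF. *If:* Subfamilies of good families are good by exchangeability. Suppose a minimal bad family $\mathcal B$ has two nonadjacent members $A,C$, and let $\mathcal M=\mathcal B\setminus\{A,C\}$. By locality, $\mathcal M$ is nonempty. Both $\mathcal B\setminus\{C\}$ and $\mathcal B\setminus\{A\}$ are good, so separability gives an optimal clustering of $\bigcup\mathcal B$ in which each cluster lies in $A$, in $\bigcup\mathcal M$, or in $C$. Exchange its three parts, one at a time, for the good families $\{A\}$, $\mathcal M$ and $\{C\}$. This shows that $\mathcal B$ is good, a contradiction.

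*Converse:* Subfamilies of good families are good, and without ties this is all that exchangeability asks. Hence the two clusterings in the hypothesis of separability both restrict to the unique optimal clustering of $G[V_2]$. Their union is therefore a clustering of $G$. Each of its cliques avoids $V_1$ or $V_3$, so it is a subfamily of one of the two clusterings and is good. Thus the union is optimal. The same argument with $V_2=\emptyset$ gives locality. □

### 3.2 Iterative algorithm

THEOREM 3.3 (CHARACTERIZATION). *Let $F$ have connected optima. Then* ITERATIVE *is optimal if and only if $F$ satisfies monotonicity and the clique property.* □

PROOF. *If:* We show that the following holds after Step 1 and after each round:

$$\text{every bad clique of }\mathcal P\text{ lies inside one entry.}\tag{2}$$

When the queue is empty, $\mathcal P$ then has no bad clique, so it is optimal.

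Consider a clique after Step 1. If it has no inserted node, it consists of untouched clusters of $\mathcal L$. It is then good in $G$, and by monotonicity it is good in $H$. If it has an inserted node $v$, its other members are connected clusters adjacent to $v$, so it lies in the component of $H[T]$ containing $v$.

Now let $\mathcal K$ be a bad clique after a round that processes $S$. It does not lie inside $S$, because the clusters there now form a good family. There are two cases.

- $\mathcal K$ contains a new cluster. Its other members are adjacent to that cluster, so $\mathcal K$ lies inside $S'$. Hence $S'\ne S$, and an entry containing $S'$ is enqueued.
- $\mathcal K$ contains no new cluster. Then it was a bad clique before the round, so it lay inside an entry other than $S$. That entry is kept or merged into a larger one.

*Only if:* Raising a weight inside a cluster, lowering a weight between clusters, and deleting whole clusters all give $T=\emptyset$. The algorithm then returns the surviving clusters unchanged. So monotonicity holds, and subfamilies of good families are good.

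Suppose a minimal bad family $\mathcal B$ has two nonadjacent members $A,C$. Each member of $\mathcal B$ is good by itself, and hence connected. Start from the optimal clustering $\mathcal B\setminus\{A\}$ of its own nodes, and insert the nodes of $A$. The only entry $S$ is the union of $A$ and the clusters adjacent to it. The members of $\mathcal B$ inside $S$ do not include $C$, so they form a good family, which Step 2 may choose. Only $A$ can then be new, so $S'=S$. The run returns the bad family $\mathcal B$, a contradiction. □

The theorem of [5], in its corrected form, follows at once.

COROLLARY 3.4 (OPTIMALITY OF ITERATIVE).

*(a) If $F$ satisfies connectivity, locality, monotonicity, exchangeability and separability, then* ITERATIVE *is optimal.*

*(b) If $F$ is tie-free and* ITERATIVE *is optimal, then $F$ has connected optima and satisfies locality, monotonicity, exchangeability and separability. Consequently $F^*$, which has the same optimal clusterings, satisfies all five properties.* □

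PROOF. (a) Combine Lemma 3.2 and Theorem 3.3.

(b) Let $A$ be a cluster of the optimal clustering of a graph $G$. Deleting all other clusters shows that $\{A\}$ is the optimal clustering of $G[A]$. When $G[A]$ is inserted into the empty graph, the algorithm clusters its components separately, and it must return $\{A\}$. So $A$ is connected. Now apply Theorem 3.3 and Lemma 3.2. □

## 4. LIMITS OF THE THEOREM

This section justifies each departure from the printed statement. Call a clustering a *matching* if each cluster is a single node or an edge. We use two choices of optimal clusterings, with penalties given by Eq. (1).

- *Maximal matching:* each unused edge shares a node with a used edge.
- *Greedy matching:* each unused edge shares a node with an earlier used edge. Here edges are ordered by decreasing weight, and equal weights by a fixed order on pairs of record identifiers.

A violation of either rule is witnessed by one cluster or by two adjacent clusters, so both objectives have the clique property. Both are monotone, since raising the weight of a used edge or lowering that of an unused one creates no violation. Both have connected optima. Greedy matching is tie-free, because its rule decides the edges one by one in order. By Lemma 3.2, it satisfies all five properties.

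### 4.1 Necessity of the properties

EXAMPLE 4.1 (CONNECTIVITY). *If all penalties are zero, every algorithm that returns a clustering is optimal, yet connectivity fails. So the printed converse is false however* ITERATIVE *is read.*

*Excluding ties does not help. Give the greedy matching penalty $0$ and all other clusterings penalty $1$.* ITERATIVE *is optimal. But on three isolated nodes, merging $\{1,2\}$ with $\{3\}$ leaves the penalty unchanged. Thus Corollary 3.4(b) needs $F^*$.* □

EXAMPLE 4.2 (TIES). ITERATIVE *is optimal for maximal matching, by Theorem 3.3. Consider the path $1,2,3,4,5$. The families $\{1\},\{2,3\},\{4\}$ and $\{1,2\},\{3\}$ are good, but $\{1,2\},\{3\},\{4\}$ is bad. So exchangeability fails.*

*The family $\{2\},\{3,4\},\{5\}$ is also good, but no maximal matching of the whole path leaves both $1$ and $5$ single. So separability fails for $V_1=\{1\}$, $V_2=\{2,3,4\}$, $V_3=\{5\}$.* □

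### 4.2 The two details of the algorithm

Both examples here use greedy matching, so all five properties hold.

EXAMPLE 4.3 (WITHOUT (A)). *On the path $a,b,c$ with weights $1,.9$, the optimum is $\{a,b\},\{c\}$. Lower the first weight to $.8$. The only entry is $\{a,b\}$, and reclustering reproduces this cluster. If it does not count as new, the algorithm stops and misses the optimum $\{a\},\{b,c\}$.* □

The same path refutes Theorem 3.9 of [5], on which the original proof rests. If $a$ is deleted, the algorithm MONOCONNECTED of that theorem reclusters only $\{b\}$ and misses the optimum $\{b,c\}$.

EXAMPLE 4.4 (WITHOUT (B)). *Let $S'$ consist only of the new clusters and their neighbors, and discard it if it has been enqueued before. Let $H$ be the path $1,\dots,27$ with strictly decreasing weights, where $1$, $12$ and $23$ are the inserted nodes. All old nodes are paired. The initial entries are the intervals $[21,25]$, $[10,14]$ and $[1,3]$, which we process first in, first out.*

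*Each of the three singletons travels to the right: a round moves it from $s-2$ to $s$ and produces $S'=[s-4,s+2]\cap[1,27]$. The entries stay too far apart to merge. The rightmost singleton enqueues $[21,27]$ and comes to rest at $27$. The middle one reaches $26$ and pairs with it. When the leftmost reaches $25$, it produces $[21,27]$ again, and this set is discarded. The output contains $\{25\},\{26,27\}$, whereas the optimum contains $\{25,26\},\{27\}$.*

*If a separate set is formed for each new cluster, the leftmost singleton stalls at $23$ instead, because $[21,25]$ was an initial entry.* □

### 4.3 Correlation clustering

Correlation clustering [3] charges $1-w$ for each pair of weight $w$ inside a cluster, and $w$ for each pair across clusters. Theorem 3.3 and Corollary 3.16 of [5] assert that it is separable and that ITERATIVE is optimal for it. Neither assertion holds.

EXAMPLE 4.5. *Take the path $a,b,c,d$ with weights $.9,1,.9$. On $a,b,c$, the clustering $\{a\},\{b,c\}$ has penalty $.9$, while the other four have penalties $1.1$, $1.1$, $1.9$ and $2.9$. Symmetrically, $\{b,c\},\{d\}$ is optimal on $b,c,d$.*

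*On the whole path, the two clusterings that refine $\{a\},\{b,c\},\{d\}$ have penalties $1.8$ and $2.8$, but $\{a,b\},\{c,d\}$ has penalty $1.2$. So separability fails. Moreover, when $a$ is inserted into the graph on $b,c,d$,* ITERATIVE *examines $\{a,b,c\}$, changes nothing, and stops with penalty $1.8$. This run does not depend on (A) or (B).* □

## 5. RELATED WORK

The closest work is [5], which builds on the study of incremental entity resolution by Whang and Garcia-Molina [11]. The algorithm, the five properties and the theorem are due to [5]. So are two ideas reused here: following separability by exchangeability, and proving necessity by presenting part of a counterexample as the increment. Our change is to apply both ideas to a *minimal* bad family. We have not found the resulting clique characterization, or the corrections above, in the literature.

Axioms for clustering have been studied separately. Monotonicity is a form of Kleinberg's consistency [6]. The requirement that subfamilies of good families be good is the resolution-limit-free property of Traag, Van Dooren and Nesterov [9], and is close to the locality axiom of Ackerman, Ben-David and Loker [1]. Van Laarhoven and Marchiori [10] study such axioms for graph objectives.

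The proof pattern also has precedents. The clique property is a kind of local checkability, in the spirit of Naor and Stockmeyer [8]. Clearing a solution near a change and patching the hole, as (A) does, is studied by Balliu et al. [2]. Invariant (2) is the usual worklist invariant, familiar from arc consistency [7]. Passing from a condition on nonadjacent pairs to a condition on cliques is reminiscent of the Hammersley–Clifford theorem [4].

## 6. CONCLUSION

ITERATIVE is optimal under the five properties because every error is witnessed by a clique of clusters, and the queue never loses such a clique. For objectives with connected optima, monotonicity and the clique property are exactly what the algorithm needs. Without ties, this is the characterization proposed in [5], up to the normalization (1). With ties, the five properties are sufficient but not necessary. Correlation clustering falls outside the theorem, so any guarantee for it needs a different argument and a weaker conclusion.
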